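# Statistical Properties of Deep Neural Networks with Unit Roots, Long Memory and Endogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives finite-sample theory for deep neural network (DNN) estimators when the data do not mix. I first bound the error of a general sieve estimator in terms of how well its score can be predicted from the current regressor and the distant past. No stationarity, mixing or recurrence is required. I then show that unit roots make this predictability small, however the errors are correlated with the shocks to the regressors. With integrated regressors of any dimension and endogenous short-memory errors, every sieve of finite VC dimension therefore obeys the usual i.i.d. error bound up to logarithms, without instruments. This covers least squares, logistic and quantile regression. For ReLU networks with unrestricted weights, I obtain near-minimax rates with stationary, integrated and cointegrated regressors. With fractionally integrated regressors and long-memory errors, I determine the worst-case rate of DNN least squares up to logarithms.

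## 1 Introduction

DNNs are now routinely fitted to economic and financial time series, many of which are highly persistent. Prices, output and exchange rates are usually modelled with unit roots, and realized volatility with long memory. In long-run relations such as money demand, the regressors are also determined jointly with the outcome.

Existing DNN theory does not cover these features. Brown (2024) extends the i.i.d. results of Farrell, Liang and Misra (2021) for networks with unrestricted weights to nonstationary $\beta$-mixing data. Other work treats constrained networks under mixing (Kurisu, Fukami and Koike, 2025; Kengne and Wade, 2026) or other short-memory conditions (Phandoidaen and Richter, 2020; Halgryn et al., 2026). Three gaps remain. First, these conditions exclude random walks and long memory. Second, dependence multiplies the complexity of the network, so even polynomial mixing slows Brown's rate by a power of $n$. Third, the regressors must be exogenous.

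The cointegration literature suggests that more is possible. Linear least squares with integrated regressors is consistent under endogeneity (Phillips and Durlauf, 1986; Stock, 1987). Wang and Phillips (2009, 2016) discovered that kernel regression on one integrated regressor shares this property, and Duffy (2017) gave uniform rates. Those arguments rely on an explicit estimator and on local time. Series estimators have been studied with martingale difference errors (Dong, Gao and Tjøstheim, 2016; Dong and Linton, 2018). I know of no corresponding theory for nonlinear sieves with endogenous errors.

This paper supplies one. Theorem 1 bounds the error of a sieve estimator through the size $\rho(j)$ of the conditional mean of the score, given the current regressor and everything known $j$ periods earlier. If $\rho(j)^2$ is of order $1/j$, dependence costs only logarithms. If $\rho$ decays more slowly, the cost is bounded by an additive term that does not involve the sieve.

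Theorem 2 shows that a unit root gives exactly this $1/j$ decay, although only the *unconditional* mean of the error is restricted. The robustness of least squares to endogeneity is thus a property of the data. It holds for every sieve of finite VC dimension and in every dimension, including those in which the regressors are transient and have no local time.

Theorems 3 and 4 apply these results to the networks studied by Brown. Suppose that the $d$ regressors wander at scale $n^\gamma$ with $\gamma d<1$, that the errors have memory exponent $\alpha\le1$, and that the target has smoothness $p$. The worst-case squared error of DNN least squares is then, up to logarithms,
$$
n^{-(1-\gamma d)\frac{2p}{2p+d}}+n^{-\alpha}+n^{-2\gamma}.
$$
The last term is present only under endogeneity. No estimator can improve on the first two.

Several ingredients have antecedents. Bounded conditional densities were used to discretize VC classes by Haghtalab, Roughgarden and Shetty (2021). Block, Rakhlin and Shetty (2024) used them to analyse least squares with martingale difference errors, so that special case of Theorem 1 is close to their work. The dyadic decomposition below descends from McLeish (1975) and Peligrad, Utev and Wu (2007). The new step is to keep the current regressor in every conditioning set. An additive long-memory term was identified for i.i.d. designs by Yang (2001).

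Section 2 treats general sieves, Section 3 persistent regressors, and Section 4 DNNs. Section 5 lists limitations. All proofs are in the appendices.

**Notation.** Throughout, $n\ge3$ and $0/0=0$. Constants $c,C>0$ do not depend on $n$ and may change between occurrences. I write $a\lessapprox b$ for $a\le C(\log n)^Cb$. The Euclidean norm is $|\cdot|$ and the $L^s(\mathbb P)$ norm is $\|\cdot\|_s$. For $p=k+s$ with $k\in\mathbb N_0$ and $s\in(0,1]$, the Hölder norm of order $p$ is the maximum of the sup-norms of the derivatives of order at most $k$ and the $s$-Hölder constants of those of order $k$. Its unit ball on $\mathbb R^d$ is $\mathcal C^p(\mathbb R^d)$.

## 2 General results for sieve estimators without mixing

### 2.1 Estimation setting

The observations $(Y_t,X_t)\in\mathbb R\times\mathbb R^d$, $1\le t\le n$, are adapted to a filtration $(\mathcal F_t)_{t\ge0}$. Fix a Borel set $\mathcal X\subseteq\mathbb R^d$ and let $\Omega_n$ be the event that every $X_t$ lies in $\mathcal X$. The target $f_0$ and all members of the sieve $\mathcal S$ are bounded on $\mathcal X$ by some $B\ge1$. All of these objects may depend on $n$.

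Given a loss $\ell$ and a tolerance $\theta_n\ge0$, a sieve estimator is any $\hat f\in\mathcal S$ with
$$
\frac1n\sum_{t=1}^n\ell(Y_t,\hat f(X_t))\le\inf_{f\in\mathcal S}\frac1n\sum_{t=1}^n\ell(Y_t,f(X_t))+\theta_n. \tag{1}
$$
The loss is absolutely continuous in its second argument, with derivative $\ell'$. The sieve is indexed by a Euclidean parameter and is jointly Borel, so the suprema below are measurable on the completed probability space.

**Example 1 (Regression).** Let $Y_t=f_0(X_t)+u_t$ with $\mathbb Eu_t=0$, and $\ell(y,v)=(y-v)^2/2$.

**Example 2 (Binary choice).** Let $Y_t=\mathbf 1\{u_t\le f_0(X_t)\}$, where $u_t$ has the logistic distribution function $F$. The loss is $\ell(y,v)=-yv+\log(1+e^v)$, and $B$ is fixed.

**Example 3 (Quantile regression).** Let $Y_t=f_0(X_t)+u_t$, where $u_t$ has distribution function $F$ with $F(0)=\tau$. The loss is $\ell(y,v)=(\tau-\mathbf 1\{y\le v\})(y-v)$, and $B$ is fixed. The density of $F$ is bounded, and is bounded away from zero on $[-2B,2B]$.

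These examples restrict only the marginal law of $u_t$, so the regressors may be endogenous. In the *forecasting version* of an example, the same restriction holds conditionally on $(X_t,\mathcal F_{t-1})$.

### 2.2 Nonasymptotic error bounds

**Condition 1 (Curvature).** For $|z|\le2B$,
$$
\ell'(Y_t,f_0(X_t)+z)=\kappa_t(z)\,z+\xi_t(z),
$$
where $0<c_1\le\kappa_t(z)\le c_2$ and the score $\xi_t(z)$ is $\mathcal F_t$-measurable, jointly with $z$.

The three examples satisfy this with $\xi_t(z)$ equal to $-u_t$, to $F(f_0(X_t))-Y_t$, and to $\mathbf 1\{u_t\le z\}-F(z)$, respectively. In Example 1, $c_1=c_2=1$ for every $B$.

**Condition 2 (Complexity).** Let $\mathcal A$ consist of the sets $\{x\in\mathcal X:f(x)-f_0(x)>z\}$ and $\{x\in\mathcal X:f(x)-f_0(x)<z\}$, for $f\in\mathcal S$ and $z\in\mathbb R$. Its VC dimension is at most an integer $V\ge1$.

**Condition 3 (Spread).** There are an integer $1\le q\le n$, a probability measure $\mu$ on $\mathcal X$, and nonincreasing numbers $K(j)\ge1$ such that
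$$
\mathbb P(X_t\in A\mid\mathcal F_{t-j})\le K(j)\,\mu(A)\qquad\text{for all Borel }A\subseteq\mathcal X\text{ and }q\le j\le t\le n .
$$
For $j<q$, set $K(j)=K(q)$.

Condition 3 does not ask the process to forget its past. One may always take $K(j)=K(q)$, and a value polynomial in $n$ is enough for Theorem 3. For an autoregression with $d$ lags and bounded conditional densities, the condition holds with $q=d+1$ and $\mu$ uniform on a cube. For discrete covariates, $\mu$ can have discrete factors.

**Definition 1 (Predictability).** Let $r=2+\log n$. For $0\le j\le n$,
$$
\rho(j)=\sup_{|z|\le2B}\ \max_{t\ge j}\ \big\|\,\mathbb E[\xi_t(z)\mid X_t,\mathcal F_{t-j}]\,\big\|_r .
$$

Serial dependence and endogeneity both enter through $\rho$. In the forecasting versions, with $F$ the conditional distribution function, $\rho(j)=0$ for $j\ge1$.

Errors are measured by
$$
\|g\|_{\rm emp}^2=\frac1n\sum_{t=1}^ng(X_t)^2,\qquad
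\|g\|_{\rm pred}^2=\frac1n\sum_{t=q}^n\int_{\mathcal X}g(x)^2\,\mathbb P(X_t\in dx\mid\mathcal F_{t-q}).
$$
The second replaces Brown's average over marginal laws. Marginal laws are unsuitable for a random walk, because they put mass on regions that the realized path never reaches.

**Theorem 1.** *Suppose Conditions 1–3 hold. Put $\zeta=\log(nBK(q))$ and*
$$
D=1+\rho(0)^2qV+\max_{q\le j\le n}\ \rho(j)^2\min\Big\{jV,\ \sum_{i=1}^jK(i)\Big\}.
$$
*There are nonnegative random variables with $\mathbb E\,\Xi\le C\zeta^5D$ and $\mathbb E\,\Xi'\le C\zeta qV$ such that, on $\Omega_n$, every $\hat f$ satisfying (1) obeys*
$$
\|\hat f-f_0\|_{\rm emp}^2\le C\Big[\inf_{f\in\mathcal S}\|f-f_0\|_{\rm emp}^2+\theta_n+\frac{\Xi}{n}\Big],
\qquad
\|\hat f-f_0\|_{\rm pred}^2\le3\|\hat f-f_0\|_{\rm emp}^2+\frac{B^2\,\Xi'}{n}.
$$
*The constant $C$ depends only on $c_1$ and $c_2$.*

The two entries of the minimum serve different purposes. By the first, $D$ is of order $qV$ whenever $(1+j)\rho(j)^2$ is bounded. By the second, the cost of slower decay is capped by a quantity that does not grow with the sieve. The envelope $B$ enters the empirical bound only through its logarithm, so least squares can handle targets that grow with a trending regressor.

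**Remark 1 (Condition 3 cannot be dropped).** Let $Y_t=u_t$ be independent signs, and let $X_1=0$ and $X_{t+1}=X_t+3^{-t}u_t$. Then $\rho(j)=0$ for $j\ge1$. Yet $u_t$ is the sign of $X_\infty-X_t$, so a single threshold fits all the noise and has empirical error one.

## 3 Integrated and long-memory regressors

**Assumption 1 (Shocks).** The vectors $\epsilon_t$, $t\in\mathbb Z$, are i.i.d. with mean zero and $\mathbb Ee^{c|\epsilon_t|}<\infty$. They have density $e^{-U}$, where $U$ is twice continuously differentiable with bounded Hessian. The filtration is $\mathcal F_t=\sigma(\epsilon_s:s\le t)$.

Normal and logistic shocks qualify, as do finite normal mixtures with a common variance.

**Assumption 2 (Persistence $\gamma\ge0$).** The regressors are
$$
X_t=X_t^0+\sum_{i=0}^{t-1}\Psi_i\epsilon_{t-i}, \tag{2}
$$
where $X_t^0$ is $\mathcal F_0$-measurable and $\|X_t^0\|_s\le Csn^\gamma$ for $s\ge2$. The matrices $\Sigma_j=\sum_{i<j}\Psi_i\Psi_i^\top$ satisfy
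$$
cj^{2\gamma}I\preceq\Sigma_j\preceq Cj^{2\gamma}I,\qquad 1\le j\le n .
$$

Suppose $\Psi_0$ has full row rank. Then every stationary linear process has $\gamma=0$, however long its memory. ARIMA processes with one unit root and nonsingular long-run variance have $\gamma=1/2$, as do their local-to-unity versions. Fractional integration of order $\delta>1/2$ gives $\gamma=\delta-1/2$.

Write $u_t^{[m]}=\mathbb E[u_t\mid\epsilon_t,\dots,\epsilon_{t-m+1}]$ and $u_t^{[0]}=\mathbb Eu_t$.

**Assumption 3 (Errors).** Each $u_t$ is $\mathcal F_t$-measurable.

(a) In Example 1, there is $\alpha\in(0,1]$ with $\|u_t-u_t^{[m]}\|_s\le(Cs)^C(1+m)^{-\alpha/2}$ for all $m\ge0$ and $s\ge2$.

(b) In Examples 2 and 3, $\mathbb E|u_t-u_t^{[m]}|\le Ce^{-cm}$.

This is near-epoch dependence. Short memory corresponds to $\alpha=1$, and fractional noise of order $(1-\alpha)/2$ satisfies (a). The error may be a nonlinear function of the same shocks that drive $X_t$. I call the errors *exogenous* if $\epsilon_t$ splits into two independent subvectors, one driving the regressors and the other the errors.

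**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(i) For $1\le j\le t$, the density of $X_t$ given $\mathcal F_{t-j}$ is at most $Cj^{-\gamma d}$. For $\mathcal X=[-Cn^\gamma\log n,Cn^\gamma\log n]^d$, we have $\mathbb P(\Omega_n^c)\le n^{-10}$, and Condition 3 holds with $q=1$ and $K(j)\lessapprox(n/j)^{\gamma d}$.*

*(ii) In Example 1, $\rho(j)^2\lessapprox(1+j)^{-\min\{\alpha,2\gamma\}}$. With exogenous errors, $\rho(j)^2\lessapprox(1+j)^{-\alpha}$.*

*(iii) In Examples 2 and 3 with $\gamma\ge1/2$, $\rho(j)^2\lessapprox(1+j)^{-1}$.*

The simplest case shows the mechanism. If $X_t$ is a random walk and $u_t$ is its latest increment, then
$$
\mathbb E[u_t\mid X_t,\mathcal F_{t-j}]=\frac{X_t-X_{t-j}}j ,
$$
which has size $j^{-1/2}$. The level of the walk says little about which of the last $j$ shocks produced it. Substituting Theorem 2 into Theorem 1 gives the following.

**Corollary 1.** *Suppose Assumptions 1–3 hold with $\gamma\ge1/2$, and with $\alpha=1$ in Example 1. Take $\mathcal X$ as in Theorem 2 and $B\le n^C$. In each example, for every $d$ and every sieve satisfying Condition 2,*
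$$
\mathbb E\big[\|\hat f-f_0\|_{\rm emp}^2\mathbf 1_{\Omega_n}\big]\lessapprox\mathbb E\Big[\inf_{f\in\mathcal S}\|f-f_0\|_{\rm emp}^2\mathbf 1_{\Omega_n}\Big]+\theta_n+\frac Vn .
$$

For a linear sieve this gives the superconsistency of least squares, up to logarithms. For a general sieve it is the bound one would expect with independent data and exogenous errors.

Cointegrated regressors violate the lower bound on $\Sigma_j$, and some exogeneity is then needed even in linear models. In Gaussian systems it suffices that the error be uncorrelated with the stationary combinations.

**Proposition 1 (Cointegrated regressors).** *In Example 1, let the shocks be standard normal, let (2) hold with $X_t^0=0$, and let $u_t=\sum_{i\ge0}b_i^\top\epsilon_{t-i}$. After a fixed invertible change of coordinates, split $\Psi_i$ into $k$ trend rows $\Psi_i^{W}$ and $d-k$ stationary rows $\Psi_i^{S}$. Suppose that $\Psi_i^W$ is bounded, that $\Psi_i^S$ and $b_i$ decay geometrically, and that*
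$$
\Sigma_j\succeq c\,\mathrm{diag}(jI_k,I_{d-k})\ \text{ for }j\ge1,\qquad\sum_{i\ge0}\Psi_i^Sb_i=0 .
$$
*Then $\rho(j)^2\lessapprox(1+j)^{-1}$, and the density of $X_t$ given $\mathcal F_{t-j}$ is at most $Cj^{-k/2}$.*

## 4 Fully connected deep neural networks

### 4.1 Architectures

The sieve now consists of all ReLU networks with $L$ hidden layers of width $H$, with output clipped to $[-B,B]$. The weights are unrestricted. As in Brown (2024), a growth index $G$ and a sufficiently large constant $C_0$ determine one of two regimes:
$$
(L,H)=(\lceil C_0\log G\rceil,\lceil C_0G\rceil)\qquad\text{or}\qquad(L,H)=(\lceil C_0G\rceil,\lceil C_0\rceil). \tag{3}
$$

### 4.2 Error bounds with short-memory scores

**Assumption 4 (Target).** For fixed $k_0$ and $d_*$,
$$
f_0(x)=\beta^\top x+\sum_{k=1}^{k_0}g_k(\Theta_kx),
$$
where each $\Theta_k$ is a $d_*\times d$ matrix and each $g_k$ has Hölder norm of order $p$ at most $C$. With probability tending to one, for each $k$, the points $\Theta_kX_1,\dots,\Theta_kX_n$ lie in an axis-parallel box with sides at least one and volume at most $T\le n$.

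The estimator does not use $\beta$, the matrices $\Theta_k$, or any cointegrating vector.

**Theorem 3.** *Suppose Conditions 1 and 3 and Assumption 4 hold, with $\mathbb P(\Omega_n)\to1$ and*
$$
q+\zeta+\max_{0\le j\le n}(1+j)\rho(j)^2\lessapprox1 .
$$
*Put $\phi_n=(T/n)^{2p/(2p+d_*)}$. Use either regime in (3) with $G^2=n\phi_n$, and let $\theta_n\le\phi_n$. Then, with probability tending to one, every $\hat f$ satisfying (1) has*
$$
\|\hat f-f_0\|_{\rm emp}^2\lessapprox\phi_n .
$$
*If $B\lessapprox1$, the same bound holds for $\|\hat f-f_0\|_{\rm pred}^2$.*

Persistence matters here only through the volume $T$ over which the function must be learned.

**Corollary 2.** *Let $f_0$ have the form in Assumption 4, with bounded $\beta$ and $\Theta_k$, and let $\sup_{\mathcal X}|f_0|\le B\le n^C$. Up to logarithms, Theorem 3 gives the following rates.*

*(i) The rate is $n^{-2p/(2p+d_*)}$ in the forecasting version of each example, if the regressors are uniformly subgaussian and have bounded densities given $\mathcal F_{t-q}$ for a fixed $q$. In Example 1 the errors are also taken uniformly subgaussian.*

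*(ii) The rate is $n^{-p/(2p+1)}$ in each example under the assumptions of Corollary 1 with $\gamma=1/2$, if $d_*=1$. The number $d$ of stochastic trends is arbitrary.*

*(iii) The rate is $n^{-p/(2p+d)}$ in the setting of Proposition 1 with one common trend, if $f_0$ is a linear function plus a member of $\mathcal C^p(\mathbb R^d)$.*

Part (i) gives the rate of Stone (1982) however slowly the process mixes, and also when it does not mix. Parts (ii) and (iii) allow endogenous errors. In Example 1 all three rates are optimal up to logarithms, by the next result applied to the relevant coordinates.

**Proposition 2.** *Suppose that, for a fixed $q$ and some $b\in[0,1)$, the density of $X_t$ given $\mathcal F_{t-j}$ is at most $Cj^{-b}$ for $q\le j\le t$. In Example 1, let the errors be i.i.d. normal with fixed positive variance, independent of all regressors. Then, with the infimum over all estimators,*
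$$
\inf_{\tilde f}\ \sup_{f_0\in\mathcal C^p(\mathbb R^d)}\mathbb E\|\tilde f-f_0\|_{\rm emp}^2\ge c\,n^{-(1-b)\frac{2p}{2p+d}} .
$$

### 4.3 Sharp rates under long memory

**Theorem 4.** *Consider Example 1 under Assumptions 1–3, with $\gamma d<1$ and $f_0\in\mathcal C^p(\mathbb R^d)$. Put*
$$
\phi_n=n^{-(1-\gamma d)\frac{2p}{2p+d}} .
$$
*Use either regime in (3) with $G^2=n\phi_n$ and $B=2$, and let $\hat f$ satisfy (1) with $\theta_n\le\phi_n$.*

*(i) Both the empirical and the predictive error satisfy*
$$
\mathbb E\|\hat f-f_0\|^2\lessapprox\phi_n+n^{-\alpha}+n^{-2\gamma}.
$$
*With exogenous errors the last term can be omitted.*

*(ii) If the errors are exogenous Gaussian fractional noise of order $(1-\alpha)/2$, then*
$$
\inf_{\tilde f}\ \sup_{f_0\in\mathcal C^p(\mathbb R^d)}\mathbb E\|\tilde f-f_0\|_{\rm emp}^2\ge c\,(\phi_n+n^{-\alpha}).
$$

*(iii) Suppose $0<2\gamma<(1-\gamma d)\frac{2p}{2p+d}$. Let $f_0=0$ and let $u_t$ be the first coordinate of $\Psi_0\epsilon_t$. Then, for large $n$, every such $\hat f$ has $n^{-2\gamma}\lessapprox\mathbb E\|\hat f-f_0\|_{\rm emp}^2$.*

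Thus each term in (i) is sharp for this estimator. DNN least squares is minimax up to logarithms whenever the errors are exogenous. It remains so under endogeneity whenever $\gamma\ge1/(d+2)$, which for one regressor covers all orders of integration in $[5/6,3/2)$. With stationary regressors and exogenous errors, Stone's rate survives exactly when $\alpha\ge2p/(2p+d)$, regardless of the memory of the regressors.

**Remark 2 (Out-of-sample error).** Let $\gamma=0$. The law of $X_t$ given $\mathcal F_{t-1}$ is a translate of a fixed density that is bounded below on compact sets, and the translations have bounded second moments. By Markov's inequality, at least half of them lie in a fixed large ball with probability close to one. Hence $\int_{\mathcal K}(\hat f-f_0)^2dx=O_{\mathbb P}(\|\hat f-f_0\|_{\rm pred}^2)$ for each compact $\mathcal K$. Since the density of $X_{n+1}$ given $\mathcal F_n$ is bounded, the same bound holds for the conditional mean squared error at $X_{n+1}$, restricted to $\mathcal K$.

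## 5 Summary and extensions

The i.i.d. bound for sieve estimators holds, up to logarithms, when the regressors are not too concentrated and the score is hard to predict from the current regressor and the distant past. Stochastic trends supply the second property without exogeneity. This gives near-optimal rates for unrestricted DNNs under unit roots, cointegration and long memory.

The results have limits. Condition 3 is not implied by mixing, so Theorem 1 does not contain Brown's theorem. For integrated regressors, the errors are averaged along the realized path, and no claim is made about a single future date. The logarithmic powers are not optimized, and the choice of $G$ uses $p$ and the growth of $T$. Finally, Theorem 4(iii) concerns least squares only. Whether a corrected estimator can remove the term $n^{-2\gamma}$ is left open.

## Appendix A Proof of Theorem 1

The two lemmas used in this proof are in Appendix A.5.

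### A.1 Preliminaries

Write $K=K(q)$ and $N(A)=\sum_t\mathbf 1_A(X_t)$. For $t\ge q$, let $\pi_t\le K$ be a jointly measurable $\mu$-density on $\mathcal X$ of $X_t$ given $\mathcal F_{t-q}$. For $t<q$, let $\pi_t=0$. Put $P_t(A)=\int_A\pi_t\,d\mu$ and $\Lambda(A)=\sum_tP_t(A)$.

Let $\varepsilon=(10nK)^{-2}$. By Haussler (1995), $\mathcal A$ has an $\varepsilon$-net $\mathcal A_0\subseteq\mathcal A$ in $L^1(\mu)$ with at most $e(V+1)(2e/\varepsilon)^V$ members. This net is nonrandom, and $\log|\mathcal A_0|\le CV\zeta$. For $A\in\mathcal A$, let $A_0$ denote a nearest member. Then $\Lambda(A\triangle A_0)\le nK\varepsilon\le1$. By Lemma 2, $N(A\triangle A_0)\le M_0$ for all $A$, where $\mathbb EM_0\le CqV$.

For each $A_0\in\mathcal A_0$, apply Lemma 1(a) with $j=q$, $J=2q$ and
$$
b_t=(\mathbf 1_{A_0}(X_t)-P_t(A_0))\mathbf 1\{t\ge q\},\qquad a_t=\mathbf 1_{A_0}(X_t)+P_t(A_0).
$$
The largest of the resulting ratios, $R_0$, has mean at most $CqV\zeta$. On $\mathcal A_0$ we have $\Lambda-N\le\sqrt{R_0(\Lambda+N)}$, and hence $\Lambda\le3N+R_0$. With $M=3M_0+R_0+1$, it follows that for all $A\in\mathcal A$,
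$$
\Lambda(A)\le3N(A)+M,\qquad N(A\triangle A_0)\le M,\qquad\text{where }\ \mathbb EM\le CqV\zeta . \tag{4}
$$

For a sequence $v=(v_t)$, define
$$
[v]=\sup_{A\in\mathcal A}\frac{|\sum_tv_t\mathbf 1_A(X_t)|}{\sqrt{N(A)}} .
$$
This is a seminorm, and $[v]^2\le\sum_tv_t^2$. The next two subsections prove that, for each fixed $|z|\le2B$,
$$
\mathbb E\,[\xi(z)]^2\le C\zeta^4D . \tag{5}
$$

### A.2 Decomposition by horizon

Let $j_0=0$ and $j_k=q2^{k-1}$ for $k\ge1$. Let $k(t)$ be the largest $k$ with $j_k\le t$. For $k\le k(t)$, put
$$
\mathcal H_{t,k}=\sigma(X_t)\vee\mathcal F_{t-j_k},\qquad m_{t,k}=\mathbb E[\xi_t(z)\mid\mathcal H_{t,k}],\qquad\bar m_{t,k}=m_{t,k}\mathbf 1\{|m_{t,k}|\le e\rho(j_k)\}.
$$
The fields $\mathcal H_{t,k}$ decrease in $k$, and $m_{t,0}=\xi_t(z)$. By the choice of $r$,
$$
\mathbb E(m_{t,k}-\bar m_{t,k})^2\le\rho(j_k)^2e^{2-r}\le\rho(0)^2/n .
$$

Define $d_{t,k}=\bar m_{t,k}-\mathbb E[\bar m_{t,k}\mid\mathcal H_{t,k+1}]$ for $k<k(t)$, and $d_{t,k}=0$ otherwise. Telescoping gives
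$$
\xi_t(z)=\sum_kd_{t,k}+e_t,\qquad\|e_t\|_2\le\rho(j_{k(t)})+C\rho(0)\,n^{-1/2}\log n .
$$
At most $\max\{q,j_k\}$ dates have $k(t)=k$. Also $\max\{q,j_k\}\rho(j_k)^2\le D$, because $V\ge1$ and $K(i)\ge1$. Therefore $\mathbb E[e]^2\le\sum_t\mathbb Ee_t^2\le C\zeta^2D$.

There are at most $C\log n$ horizons. So (5) follows once we show, for each $k$,
$$
\mathbb E\,[d_{\cdot,k}]^2\le C\zeta^2D . \tag{6}
$$

### A.3 Bounds at one horizon

Fix $k$ with $\rho(j_k)>0$ and $j:=j_{k+1}\le n$; otherwise $d_{\cdot,k}=0$. Put $v_t=d_{t,k}/(2e\rho(j_k))$ and $S(A)=\sum_tv_t\mathbf 1_A(X_t)$. Then $|v_t|\le1$, $v_t=0$ for $t<j$, and
$$
\mathbb E[v_t\mathbf 1_A(X_t)\mid\mathcal F_{t-j}]=0\qquad\text{for every Borel }A\text{ and }t\ge j. \tag{7}
$$
Identity (7) is the reason for keeping $X_t$ in each conditioning set.

If $N(A)\le M$, then $S(A)^2/N(A)\le M$. If $N(A)>M$, then (4) gives
$$
\frac{S(A)^2}{N(A)}\le\frac{2S(A_0)^2}{N(A)}+2M,\qquad N(A_0)\le2N(A),\qquad\Lambda(A_0)\le7N(A). \tag{8}
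$$
It remains to bound $S$ on the net.

**Step I: the bound involving $V$.** By (7), Lemma 1(a) applies with $b_t=v_t\mathbf 1_{A_0}(X_t)$, $a_t=\mathbf 1_{A_0}(X_t)$ and $J=j$. Thus $S(A_0)^2\le R_1N(A_0)$ on the net, with $\mathbb ER_1\le CjV\zeta$. By (8),
$$
\mathbb E[v]^2\le Cj_{k+1}V\zeta . \tag{9}
$$
For $k=0$ this proves (6).

**Step II: the bound involving $K$.** Let $k\ge1$, so that $j_k\ge q$. We may write $v_t=v_t(X_t)$, where $v_t(\cdot)$ is a jointly measurable random function that is $\mathcal F_{t-q}$-measurable and bounded by one. Then
$$
S(A_0)=\sum_t\Big(v_t\mathbf 1_{A_0}(X_t)-\int_{A_0}v_t\pi_t\,d\mu\Big)+\int_{A_0}\sum_tv_t\pi_t\,d\mu .
$$
Apply Lemma 1(a) to the first term, with lag $q$, $J=2q$ and $a_t=\mathbf 1_{A_0}(X_t)+P_t(A_0)$. Its square is at most $R_2\,(N(A_0)+\Lambda(A_0))$, where $\mathbb ER_2\le CqV\zeta$. By Cauchy–Schwarz, the square of the second term is at most
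$$
\Lambda(A_0)\int R(x)\,\mu(dx),\qquad R(x)=\frac{\big(\sum_tv_t(x)\pi_t(x)\big)^2}{\sum_t\pi_t(x)} .
$$

By (7) and Condition 3, the following hold almost surely for $\mu$-almost every $x$:
$$
\mathbb E[v_t(x)\pi_t(x)\mid\mathcal F_{t-j}]=0\quad(t\ge j),\qquad\mathbb E[\pi_s(x)\mid\mathcal F_{t-q}]\le K(s-t+q)\quad(s\ge t\ge q).
$$
Fix such an $x$, and let $I_i$ and $\mathcal G_i$ be as in Lemma 1. For $t\in I_i$ with $t\ge q$,
$$
\mathbb E\Big[\sum_{s\in I_i,\ s\ge t}\pi_s(x)\,\Big|\,\mathcal F_{t-q}\Big]\le J_0:=2\sum_{l=1}^{j_k}K(l).
$$
Let $a=\sum_{t\in I_i}\pi_t(x)$. Following Khas'minskii's moment argument, bound $a^m$ by $m!\sum_{t_1\le\dots\le t_m}\pi_{t_1}(x)\cdots\pi_{t_m}(x)$ and condition successively from the last index. This gives $\mathbb E[a^m\mid\mathcal G_i]\le m!J_0^m$, so $\mathbb E[e^{a/(2J_0)}\mid\mathcal G_i]\le2$.

Lemma 1(b) therefore applies with $J=2J_0\log(2n^2)$, and yields $\mathbb ER(x)\le CJ_0\log^2n$. By (8),
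$$
\mathbb E[v]^2\le CqV\zeta+C\zeta^2\sum_{l=1}^{j_k}K(l). \tag{10}
$$
Multiply the smaller of (9) and (10) by $4e^2\rho(j_k)^2$. Since $\rho(j_k)\le\rho(0)$, this proves (6), and hence (5).

### A.4 Final error bounds

Work on $\Omega_n$. Let $g=f-f_0$ with $f\in\mathcal S$, and put $Q(g)=\sum_tg(X_t)^2$. By Condition 1,
$$
\frac{c_1}2Q(g)\le\sum_t\big\{\ell(Y_t,f(X_t))-\ell(Y_t,f_0(X_t))\big\}-E(g)\le\frac{c_2}2Q(g),
$$
where $E(g)=\sum_t\int_0^{g(X_t)}\xi_t(z)\,dz$.

Let $N_g(z)$ count the dates with $g(X_t)>z$ when $z>0$, and those with $g(X_t)<z$ when $z<0$. Exchanging sum and integral gives
$$
|E(g)|\le\int_{-2B}^{2B}[\xi(z)]\sqrt{N_g(z)}\,dz .
$$
Moreover,
$$
\int(|z|+n^{-1/2})N_g(z)\,dz=\frac{Q(g)}2+n^{-1/2}\sum_t|g(X_t)|\le Q(g)+1 .
$$
By Cauchy–Schwarz, simultaneously for all $f\in\mathcal S$,
$$
|E(g)|\le\sqrt{\Xi\,(Q(g)+1)},\qquad\Xi:=1+\int_{-2B}^{2B}\frac{[\xi(z)]^2}{|z|+n^{-1/2}}\,dz . \tag{11}
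$$
By (5), $\mathbb E\,\Xi\le C\zeta^5D$.

In particular, $|E(g)|\le\frac{c_1}4(Q(g)+1)+\Xi/c_1$. Apply this to $\hat f$ and to an arbitrary $f\in\mathcal S$, and use (1):
$$
\frac{c_1}4Q(\hat f-f_0)\le\Big(\frac{c_2}2+\frac{c_1}4\Big)Q(f-f_0)+n\theta_n+\frac{2\,\Xi}{c_1}+\frac{c_1}2 .
$$
This is the first assertion. For the second, (4) gives
$$
n\|g\|_{\rm pred}^2=\int_0^{2B}2z\{\Lambda(g>z)+\Lambda(g<-z)\}\,dz\le3Q(g)+8B^2M .
$$
Take $\Xi'=8M$. ∎

### A.5 Supporting results

**Lemma 1.** *Let $1\le j\le n$ and $J>0$. Let $a_t,b_t$ be $\mathcal F_t$-measurable with $|b_t|\le a_t\le J$. Suppose $b_t=0$ for $t<j$ and $\mathbb E[b_t\mid\mathcal F_{t-j}]=0$ for $t\ge j$. Put*
$$
R=\frac{(\sum_tb_t)^2}{\sum_ta_t},\qquad I_i=\{t\le n:(i-1)j<t\le ij\},\qquad\mathcal G_i=\mathcal F_{\max\{0,(i-2)j\}} .
$$

*(a) If $\sum_{I_i}a_t\le J$ for all $i$, then $\mathbb Ee^{R/(36J)}\le8\sqrt n$. Hence the maximum of $m$ such ratios has mean at most $CJ\log(nm)$.*

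*(b) If $\mathbb P(\sum_{I_i}a_t>J\mid\mathcal G_i)\le n^{-2}$ for all $i$, then $\mathbb ER\le CJ\log n$.*

*Proof.* Assume the weaker hypothesis (b). Let $\bar a_i$ and $\bar b_i$ be the sums over $I_i$, both reset to zero if the first exceeds $J$. Then $|\mathbb E[\bar b_i\mid\mathcal G_i]|\le J/n$.

For real $\lambda$, put $w_i=\lambda\bar b_i-4\lambda^2J\bar a_i$. If $|\lambda|\ge1/(4J)$, then $w_i\le0$. Otherwise $|w_i|\le2|\lambda|\bar a_i\le1/2$, so
$$
e^{w_i}\le1+w_i+w_i^2\le1+\lambda\bar b_i .
$$
In both cases $\mathbb E[e^{w_i}\mid\mathcal G_i]\le1+1/(4n)$.

Let $\bar a$ and $\bar b$ be the totals over the blocks of one parity. Successive conditioning gives $\mathbb E\exp(\lambda\bar b-4\lambda^2J\bar a)\le2$. Integrate over $\lambda\sim N(0,J^{-2})$, as in the method of mixtures of de la Peña, Klass and Lai (2004):
$$
\mathbb E\Big[\frac{J}{\sqrt{J^2+8J\bar a}}\exp\Big(\frac{\bar b^2}{2(J^2+8J\bar a)}\Big)\Big]\le2 .
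$$
If $\bar a\ge J$, then $J^2+8J\bar a\le9J\bar a\le9nJ^2$. If $\bar a<J$, then $\bar b^2/\bar a\le J$. Hence $\mathbb E\exp(\bar b^2/(18J\bar a))\le8\sqrt n$.

Let $R'$ be the sum of $\bar b^2/\bar a$ over the two parities. By Cauchy–Schwarz, $\mathbb Ee^{R'/(36J)}\le8\sqrt n$, and $R\le R'$ when no block is reset. This proves (a), the bound on the maximum following from Jensen's inequality. For (b), a reset has probability at most $1/n$, and $R\le nJ$ always. ∎

**Lemma 2.** *Let $\mathcal D$ consist of the sets $A\triangle A'$ with $A,A'\in\mathcal A$ and $\mu(A\triangle A')\le\varepsilon=(10nK)^{-2}$. Then $M_0=\sup_{E\in\mathcal D}N(E)$ has mean at most $CqV$.*

*Proof.* Put $m=6V+1$. We may assume $m\le n$, since $M_0\le n$. Let $\mathcal E\subseteq\mathcal X^m$ be the set of tuples contained in a single member of $\mathcal D$.

Draw $s=m\lceil1/\varepsilon\rceil$ independent points from $\mu$. If the first $m$ lie in some $E\in\mathcal D$, then with conditional probability at least $1/2$, at most $4m$ of the others do. By Sauer's lemma, $\mathcal D$ has at most $(s+1)^{2V}$ traces on the $s$ points. Under a random permutation, a trace of size at most $5m$ contains the first $m$ positions with probability at most $(5m/s)^m$. Therefore
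$$
\mu^m(\mathcal E)\le2(s+1)^{2V}(5\varepsilon)^m .
$$

If $M_0\ge q(m+1)$, there are $m$ dates, all at least $q$ and congruent modulo $q$, whose regressors form a tuple in $\mathcal E$. By Condition 3, the joint law of the regressors at any such dates is at most $K^m\mu^m$ on $\mathcal X^m$. Since $s+1\le(10nK)^3$,
$$
\mathbb P(M_0\ge q(m+1))\le2(10nK)^{6V}(5nK\varepsilon)^m\le1/n .
$$
Hence $\mathbb EM_0\le q(m+1)+1$. ∎

## Appendix B Proofs for Section 3

For a stacked vector $\mathbf e$ of shocks, write its density as $e^{-\mathbf U}$. The Hessian of $\mathbf U$ has operator norm at most a constant $C_U$ that does not depend on the number of shocks. Bernstein's inequality gives $\|h^\top\mathbf e\|_s\le Cs|h|$ for nonrandom $h$ and $s\ge2$.

The main step replaces the recent shocks by an independent copy, and shifts the older shocks slightly so that $X_t$ is unchanged.

**Lemma 3.** *Suppose Assumptions 1 and 2 hold with $\gamma>0$. There is $c_*\in(0,1)$ with the following property. Let $1\le m\le c_*j$ and $j\le t\le n$, and write $b=(\epsilon_t,\dots,\epsilon_{t-m+1})$. If $\mathbb E\chi(x,b)=0$ for every $x$ and $|\chi(x,b)|\le\bar\chi(b)$, then*
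$$
\big\|\mathbb E[\chi(X_t,b)\mid X_t,\mathcal F_{t-j}]\big\|_r\le Cr^{3/2}(m/j)^\gamma\,\|\bar\chi(b)\|_{2r}.
$$

*Proof.* Let $\mathbf e$ stack the shocks $\epsilon_{t-i}$ with $m\le i<j$. Then
$$
X_t=x_0+\Gamma\mathbf e+a(b),
$$
where $x_0$ is $\mathcal F_{t-j}$-measurable and $a(b)=\sum_{i<m}\Psi_i\epsilon_{t-i}$. For small $c_*$, we have $\Gamma\Gamma^\top=\Sigma_j-\Sigma_m\succeq cj^{2\gamma}I$.

Let $b'$ be a copy of $b$, independent of everything else. Define
$$
h=\Gamma^\top(\Gamma\Gamma^\top)^{-1}\{a(b)-a(b')\},\qquad\eta=\mathbf U(\mathbf e)-\mathbf U(\mathbf e+h),\qquad w=\frac{1-e^\eta}{1+e^\eta}.
$$
The map $\iota(\mathbf e,b,b')=(\mathbf e+h,b',b)$ is an involution. It leaves $X_t$ unchanged and reverses the signs of $\eta$ and $w$. A change of variables shows that $\mathbb E[Z\circ\iota]=\mathbb E[Ze^\eta]$ whenever either side is absolutely convergent.

Take $Z=\varphi\,\chi(X_t,b)$, where $\varphi$ is bounded and $\sigma(X_t)\vee\mathcal F_{t-j}$-measurable. Then $Z\circ\iota=\varphi\,\chi(X_t,b')$ has mean zero, so $\mathbb E[Ze^\eta]=0$. Consequently
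$$
\mathbb EZ=\mathbb E[Z(1-e^\eta)]=\mathbb E[Zw]+\mathbb E[Zwe^\eta]=\mathbb E\big[\varphi\,w\,\{\chi(X_t,b)-\chi(X_t,b')\}\big].
$$
Thus $\chi(X_t,b)$ and $w\{\chi(X_t,b)-\chi(X_t,b')\}$ have the same conditional mean. By Hölder's inequality, its $L^r$ norm is at most $2\|w\|_{2r}\|\bar\chi(b)\|_{2r}$.

It remains to bound $w$. For nonrandom $h$, Taylor's theorem gives $|\eta+h^\top\nabla\mathbf U(\mathbf e)|\le C_U|h|^2/2$. Since $\mathbb Ee^\eta=1$,
$$
\mathbb E\exp(-h^\top\nabla\mathbf U(\mathbf e))\le\exp(C_U|h|^2/2)\qquad\text{for all }h .
$$
So $h^\top\nabla\mathbf U(\mathbf e)$ is subgaussian. Moreover,
$$
|w|\le\min\{1,|\eta|\}\le|h^\top\nabla\mathbf U(\mathbf e)|+C|h| .
$$
Conditioning on $(b,b')$ gives $\|w\|_{2r}\le C\sqrt r\,\|h\|_{2r}$. Finally, $\|h\|_{2r}\le Cj^{-\gamma}\|a(b)\|_{2r}\le Cr(m/j)^\gamma$. ∎

**Proof of Theorem 2(i).** Let $\mathbf e$ stack the last $j$ shocks. The matrix $O=\Sigma_j^{-1/2}[\Psi_0,\dots,\Psi_{j-1}]$ has orthonormal rows. The Hessian bound and the arithmetic–geometric mean inequality give
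$$
e^{-\mathbf U(v+h)}+e^{-\mathbf U(v-h)}\ge2e^{-\mathbf U(v)}e^{-C_U|h|^2/2}.
$$
Integrate $v$ over $\{Ov=x\}$ and $h$ over the row space of $O$. The left side integrates to 2, so the density of $O\mathbf e$ at $x$ is at most $(C_U/2\pi)^{d/2}$. Since $\det\Sigma_j\ge cj^{2\gamma d}$, the density bound follows.

Next, $\|X_t\|_s\le Csn^\gamma$. Markov's inequality with $s$ a large multiple of $\log n$ gives the bound on $\mathbb P(\Omega_n^c)$. Take $\mu$ uniform on $\mathcal X$. ∎

**Proof of Theorem 2(ii).** Always $\rho(j)\le\rho(0)\lessapprox1$. This settles the first claim when $\gamma=0$ or $j<1/c_*$. Otherwise, let $m_*$ be the largest power of two not exceeding $c_*j$, and write
$$
u_t=\big(u_t-u_t^{[m_*]}\big)+\sum_{m=1,2,4,\dots,m_*}\big(u_t^{[m]}-u_t^{[\lfloor m/2\rfloor]}\big).
$$
The summand with index $m$ is a centred function of the last $m$ shocks, with $L^{2r}$ norm $\lessapprox m^{-\alpha/2}$. By Lemma 3,
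$$
\rho(j)\lessapprox j^{-\alpha/2}+\sum_{m=1,2,4,\dots,m_*}m^{-\alpha/2}(m/j)^\gamma\lessapprox j^{-\min\{\alpha/2,\gamma\}} .
$$
With exogenous errors, $u_t^{[j]}$ is centred and independent of $(X_t,\mathcal F_{t-j})$. Then $\rho(j)\le\max_t\|u_t-u_t^{[j]}\|_r$. ∎

**Proof of Theorem 2(iii).** Up to sign, the score is $\mathbf 1\{u_t\le s(X_t)\}-F(s(X_t))$ for a Borel function $s$. Take $m=\lceil C\log^2n\rceil$, so that the event $E=\{|u_t-u_t^{[m]}|>1/n\}$ has probability at most $n^{-r}$. Let $F_m$ be the distribution function of $u_t^{[m]}$, and define
$$
\chi_\pm(x,b)=\mathbf 1\{u_t^{[m]}\le s(x)\pm1/n\}-F_m(s(x)\pm1/n).
$$
Since $F$ is Lipschitz, $|F_m(v\pm1/n)-F(v)|\le C/n$ for all $v$. The score therefore lies between $\chi_--C/n-\mathbf 1_E$ and $\chi_++C/n+\mathbf 1_E$.

For $j\ge m/c_*$, Lemma 3 gives $\rho(j)\lessapprox j^{-\gamma}+1/n$. For smaller $j$, use $\rho(j)\le1$. ∎

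**Proof of Proposition 1.** Put $v_j=\sum_{i<j}\Psi_ib_i$. The variable $\mathbb E[u_t\mid X_t,\mathcal F_{t-j}]$ is centred normal, with variance
$$
\sum_{i\ge j}|b_i|^2+v_j^\top\Sigma_j^{-1}v_j .
$$
The trend coordinates of $v_j$ are bounded. Its stationary coordinates equal $-\sum_{i\ge j}\Psi_i^Sb_i$, which decays geometrically. So the variance is at most $C/j$, and $\rho(j)^2\le Cr/j$. Also $\rho(0)^2\le Cr$. The density bound follows from $\det\Sigma_j\ge cj^k$. ∎

## Appendix C Proofs for Section 4

Two published results are used.

* Bartlett, Harvey, Liaw and Mehrabian (2019): unclipped ReLU networks with $W$ weights and $L$ hidden layers have pseudo-dimension $V_0\le CWL\log W$.
* Kohler and Langer (2021, Theorem 2): let $g$ have Hölder norm of order $p$ at most $C$ on $\mathbb R^d$. For large $C_0$ and $G$, each architecture in (3) contains an unclipped network within $CG^{-2p/d}$ of $g$, uniformly on $[-1,1]^d$.

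**Lemma 4.** *For the architectures (3) with $n^c\le G\le n$, Condition 2 holds with $V\lessapprox G^2$. Under Assumption 4, on the intersection of $\Omega_n$ with the event described there,*
$$
\inf_{f\in\mathcal S}\|f-f_0\|_{\rm emp}^2\le C(T/G^2)^{2p/d_*}.
$$

*Proof.* Let $f$ be the clipped version of a network $\Phi$. Then $\{f-f_0>z\}$ is a Boolean combination of $\{\Phi-z>f_0\}$, $\{B-z>f_0\}$ and $\{-B-z>f_0\}$, and $\Phi-z$ is again a network. The sets $\{f-f_0<z\}$ are handled symmetrically. So $\mathcal A$ has at most $2(m+1)^2(em/V_0)^{V_0}$ traces on $m\ge V_0$ points. Hence $V\le CV_0\lessapprox G^2$.

For the approximation bound, it suffices to treat one component $g(z)$ with $z=\Theta_kx$. The components and the linear term can then be computed in parallel. Write $d=d_*$. The idea is to fold the box into a cube of comparable volume.

After a translation, the box lies in $\prod_{i\le d}[0,2^{l_i})$, where $l=\sum_il_i$ satisfies $2^l\le2^dT$. The integer part $\lfloor z\rfloor$ has $l$ binary digits. Redistribute these among $d$ integers with at most $\lceil l/d\rceil$ digits each. This defines an injection $\sigma$ on the integer parts. Put
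$$
\Pi(z)=3\sigma(\lfloor z\rfloor)+z-\lfloor z\rfloor\in[0,S]^d,\qquad S=12T^{1/d}.
$$

The map $\Pi$ is affine in $z$ and its digits. The digits can be extracted one per layer, at constant width, by thresholds $\mathbf 1\{v\ge0\}$. On any finite set, such a threshold equals $\{(v+\delta)_+-v_+\}/\delta$ for small enough $\delta>0$. Since the weights are unrestricted, a ReLU network of constant width and depth at most $C\log n$ computes $\Pi$ exactly on the sample. The infimum in the lemma allows this network to depend on the sample.

Let $\psi$ be smooth, equal to one on $[0,1]^d$, and supported in $(-1/2,3/2)^d$. Summing over the possible integer parts $a$, define
$$
\tilde g(w)=\sum_a\psi(w-3\sigma(a))\,g(a+w-3\sigma(a)).
$$
The supports are separated, so $\tilde g$ has bounded Hölder norm. Also $g=\tilde g\circ\Pi$ on the box.

The function $w\mapsto S^{-p}\tilde g(Sw)$ again has bounded Hölder norm. The Kohler–Langer theorem therefore approximates $\tilde g$ on $[0,S]^d$ within $CS^pG^{-2p/d}\le C(T/G^2)^{p/d}$. The composed network fits in (3) for large $C_0$, because $\log n\le C\log G$. Clipping cannot increase the error on $\Omega_n$. ∎

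**Proof of Theorem 3.** The hypotheses and Lemma 4 give $D\lessapprox V\lessapprox n\phi_n$. The approximation error is at most $C(T/G^2)^{2p/d_*}=C\phi_n$. Apply Theorem 1, and bound $\Xi$ and $\Xi'$ by Markov's inequality with one extra factor of $\log n$. ∎

**Proof of Corollary 2.** In (i), $\rho(j)=0$ for $j\ge1$, and the sample lies in a cube of logarithmic side with probability tending to one. So $T\lessapprox1$. In (ii), Theorem 2 verifies the hypotheses, and $T\lessapprox\sqrt n$.

In (iii), use Proposition 1 and let $\Theta_1$ be its change of coordinates. The trend coordinate has range $\lessapprox\sqrt n$ and the others have range $\lessapprox1$. So again $T\lessapprox\sqrt n$. ∎

**Proof of Proposition 2.** Let $h=c_0n^{-(1-b)/(2p+d)}$ with $c_0$ small. Let $M_t$ be the number of sample points within sup-norm distance $h$ of $X_t$. The density bound gives
$$
\mathbb EM_t\le2q+Ch^dn^{1-b}\le h^{-2p}/2 .
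$$
Hence $\mathbb P(M_t\le h^{-2p})\ge1/2$.

Partition $\mathbb R^d$ into cubes of side $h$, using a uniformly random shift that is revealed to the estimator. Fix a nonzero smooth bump $0\le\psi\le1$ supported inside the unit cube. On each cube, let $f_0$ be a rescaled copy of $\psi$ multiplied by $ch^p$ and by an independent random sign. For small $c$, this prior is supported on $\mathcal C^p(\mathbb R^d)$.

Condition on the regressors and the shift. In a cube with at most $h^{-2p}$ observations, the laws under the two signs have bounded Kullback–Leibler divergence. The expected posterior variance of that sign is therefore bounded below. Averaging over the shift, the Bayes risk is at least
$$
c\,h^{2p}\Big(\int\psi^2\Big)\frac1n\sum_t\mathbb P(M_t\le h^{-2p})\ge c\,h^{2p}.\qquad∎
$$

**Proof of Theorem 4(i).** Let $a=\min\{\alpha,2\gamma\}$, or $a=\alpha$ with exogenous errors. By Theorem 2 and $\gamma d<1$,
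$$
\rho(j)^2\sum_{i\le j}K(i)\lessapprox n^{\gamma d}j^{1-\gamma d-a}\le n^{\gamma d}+n^{1-a}.
$$
Since $n^{\gamma d}\le n\phi_n$ and $V\lessapprox n\phi_n$,
$$
D\lessapprox n\phi_n+n^{1-a}. \tag{12}
$$
Lemma 4 with $T\lessapprox n^{\gamma d}$ bounds the approximation error by $\phi_n$, up to logarithms. Apply Theorem 1. Off $\Omega_n$ both errors are bounded, and $\mathbb P(\Omega_n^c)\le n^{-10}$. ∎

**Proof of Theorem 4(ii).** Write $u=(1-\mathsf L)^{-\delta}e$, where $\mathsf L$ is the lag operator, $\delta=(1-\alpha)/2$, and $e$ is standard Gaussian white noise. Since $|1-e^{i\omega}|^{-2\delta}\ge1/2$, the error has the law of white noise of variance $1/2$ plus an independent Gaussian process. Revealing that process can only help, so Proposition 2 with $b=\gamma d$ gives the term $\phi_n$.

For the other term, compare $f_0=0$ with $f_0=cn^{-\alpha/2}$. Let $w_t$ equal one for $1\le t\le n$ and fall linearly to zero over $n$ dates on each side. The second model is obtained from the first by shifting $e$ by $cn^{-\alpha/2}(1-\mathsf L)^\delta w$. By Parseval's identity and Hölder's inequality,
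$$
|(1-\mathsf L)^\delta w|^2\le|w|^{2(1-\delta)}|(1-\mathsf L)w|^{2\delta}\le(3n)^{1-\delta}(2/n)^\delta\le3n^\alpha .
$$
The two models therefore have Kullback–Leibler divergence at most $3c^2/2$. Le Cam's two-point bound gives risk of order at least $n^{-\alpha}$. ∎

**Proof of Theorem 4(iii).** These errors satisfy Assumption 3 with $\alpha=1$. The condition on $\gamma$ and (12) give $\mathbb E\,\Xi\lessapprox n^{1-2\gamma}$, and also $n\theta_n=o(n^{1-2\gamma})$.

Let $f(x)=c_0n^{-2\gamma}x_1$. For large $n$, it agrees with a member of the sieve on $\mathcal X$. We have $\mathbb E[u_tX_{t,1}]=\mathbb Eu_t^2\ge c$ and $\mathbb EX_{t,1}^2\le Cn^{2\gamma}$. The event $\Omega_n^c$ contributes $o(1)$ below, by Cauchy–Schwarz. So, for small $c_0$,
$$
\mathbb E\Big[\mathbf 1_{\Omega_n}\sum_t\{u_tf(X_t)-f(X_t)^2/2\}\Big]\ge cn^{1-2\gamma}.
$$

By (1) and (11), on $\Omega_n$ the sum is at most
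$$
\sum_tu_t\hat f(X_t)+n\theta_n\le\sqrt{\Xi\,(Q(\hat f)+1)}+n\theta_n .
$$
Cauchy–Schwarz now yields $cn^{2-4\gamma}\le\mathbb E\,\Xi\cdot(\mathbb EQ(\hat f)+1)$. Hence $n^{1-2\gamma}\lessapprox\mathbb EQ(\hat f)$, which is the claim. ∎

## References

Bartlett, P. L., N. Harvey, C. Liaw and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research* 20.

Block, A., A. Rakhlin and A. Shetty (2024). On the performance of empirical risk minimization with smoothed data. *Conference on Learning Theory*.

Brown, C. (2024). Statistical properties of deep neural networks with dependent data. arXiv preprint.

de la Peña, V. H., M. J. Klass and T. L. Lai (2004). Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Annals of Probability* 32.

Dong, C., J. Gao and D. Tjøstheim (2016). Estimation for single-index and partially linear single-index integrated models. *Annals of Statistics* 44.

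Dong, C. and O. Linton (2018). Additive nonparametric models with time variable and both stationary and nonstationary regressors. *Journal of Econometrics* 207.

Duffy, J. A. (2017). Uniform convergence rates over maximal domains in structural nonparametric cointegrating regression. *Econometric Theory* 33.

Farrell, M. H., T. Liang and S. Misra (2021). Deep neural networks for estimation and inference. *Econometrica* 89.

Haghtalab, N., T. Roughgarden and A. Shetty (2021). Smoothed analysis with adaptive adversaries. *IEEE Symposium on Foundations of Computer Science*.

Halgryn, L., S. Langer, J. M. Meylahn and E. M. Hahn (2026). Beyond the independence assumption: finite-sample guarantees for deep Q-learning under τ-mixing. arXiv:2605.06373.

Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory, Series A* 69.

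Kengne, W. and M. Wade (2026). Deep regression learning from dependent observations with minimum error entropy principle. arXiv:2603.11138.

Kohler, M. and S. Langer (2021). On the rate of convergence of fully connected deep neural network regression estimates. *Annals of Statistics* 49.

Kurisu, D., R. Fukami and Y. Koike (2025). Adaptive deep learning for nonlinear time series models. *Bernoulli* 31.

McLeish, D. L. (1975). A maximal inequality and dependent strong laws. *Annals of Probability* 3.

Peligrad, M., S. Utev and W. B. Wu (2007). A maximal $L_p$-inequality for stationary sequences and its applications. *Proceedings of the American Mathematical Society* 135.

Phandoidaen, N. and S. Richter (2020). Forecasting time series with encoder-decoder neural networks. arXiv:2009.08848.

Phillips, P. C. B. and S. N. Durlauf (1986). Multiple time series regression with integrated processes. *Review of Economic Studies* 53.

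Stock, J. H. (1987). Asymptotic properties of least squares estimators of cointegrating vectors. *Econometrica* 55.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10.

Wang, Q. and P. C. B. Phillips (2009). Structural nonparametric cointegrating regression. *Econometrica* 77.

Wang, Q. and P. C. B. Phillips (2016). Nonparametric cointegrating regression with endogeneity and long memory. *Econometric Theory* 32.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* 7.
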